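# The Limits of Cut Potentials for the $k$-Taxi Problem on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Lalani (2026) analysed DoubleCoverage for the hard $k$-taxi problem on weighted trees of depth $d$ by integrating a function of the signed cut difference over the tree. The resulting ratio $M_d$ is $\Theta((k-1)^d)$ for $k\ge3$. We determine how far such potentials can go. We allow any deterministic or randomized algorithm, any fixed integrand that grows with the mismatch at a cut and has slopes at most the claimed ratio, and any nonnegative additional term that depends on the online history.

If offline and online movement are analysed separately, the best ratio that can be certified lies between $M_d-2(d-1)$ and $M_d$. If they are analysed jointly, it is $\Theta(d^2)$ for $k=3$ and $\Theta((k-2)^d)$ for $k\ge4$, with absolute constants. For DoubleCoverage itself, $M_d$ is exactly optimal, and terms that couple the cut differences on up to $k-2$ edges still give a bound exponential in $d$. These are lower bounds on what the potentials can prove. The competitive ratio of the problem is known to be bounded independently of $d$.

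## 1 Introduction

In the $k$-server problem, an online algorithm moves $k$ servers through a metric space to cover a sequence of requested points. On trees, DoubleCoverage attains the optimal ratio $k$ [CL91]. Its potential is a multiple of the minimum matching distance between the online and offline servers, plus a term that depends only on the online servers.

The $k$-taxi problem [FRR90] replaces each requested point by a pickup and a destination. Its *hard* version charges only for travel without a passenger. Coester and Koutsoupias [CK19] used a matching potential to obtain a randomized $(2^k-1)$-competitive algorithm on hierarchically well-separated trees (HSTs). Buchbinder, Coester, and Naor [BCN23] determined the ratio of DoubleCoverage on HSTs. On weighted trees of depth $d$, they bounded it by

$$M_d=2k\sum_{i=0}^{d-1}(k-1)^i-1 .$$

Lalani [Lal26] recovered both upper bounds with potential functions. These potentials depend on the offline taxis only through an integral $\int_T\varphi_z(D(z))\,dz$, where $D(z)$ is the number of online taxis below $z$ minus the number of offline taxis below $z$. Such an integral is unchanged when both algorithms carry a passenger.

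The dependence on $d$ is not inherent in the problem. Coester and Poon [CP26] obtained a constant ratio for three taxis on every metric. Coester, Huang, and Poon [CHP26] then obtained the randomized ratio $9^{k-1}$ and the deterministic ratio $81^{k-1}$. Both papers use matchings that are modified according to the algorithm's memory. This raises the question of whether the simpler integral, with better coefficients or a better algorithm, can also remove the dependence on depth.

The closest earlier limitation is in [BCN23, Appendix A.2], which shows that the matching potential of [CK19] fails for DoubleCoverage on HSTs when $k=3$. Huang and Zhang [HZ22] proved a limitation of a different family of potentials for the $k$-server problem.

**Our Contributions.** We call the sum of such an integral and an arbitrary nonnegative function of the online history a *cut potential*. The integrand must be independent of the history, grow with the mismatch, and have slopes at most the claimed ratio. Section 2.3 gives the definitions. Pickups and destinations may be any vertices of the tree.

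We first consider *phasewise* analyses, which treat offline and online movement separately, as in [Lal26]. No algorithm, even a randomized one, has a phasewise cut potential that certifies a ratio below $M_d-2(d-1)$ on all trees of depth $d$ (Theorem 8). Thus the bound $M_d$ can be improved by at most an additive $2(d-1)$.

A *joint* analysis may also use the fact that the offline solution has a taxi at the previous destination. We determine the best ratio in this setting up to absolute constants (Theorem 11). It is

$$O(1)\ \text{ for } k=2,\qquad \Theta(d^2)\ \text{ for } k=3,\qquad \Theta\bigl((k-2)^d\bigr)\ \text{ for } k\ge4 .$$

The case $k=2$ is due to [CK19]. For $k\ge3$, it follows that a ratio independent of depth requires a departure from cut potentials, as in [CP26, CHP26]. The matching upper bounds use a variant of DoubleCoverage that slows down the last taxi used, an idea from [CK19].

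Finally, for DoubleCoverage we allow terms that depend arbitrarily on the cut differences of $m$ edges (Theorem 14). For $m=1$, the best ratio is exactly $M_d$. For every $m\le k-2$, it remains exponential in $d$, with base $\Omega(k/m)$ when $k/m$ is large. We do not prove a matching upper bound for $m\ge2$.

## 2 Preliminaries

### 2.1 The Hard $k$-Taxi Problem on Trees

Let $k\ge2$, and let $T$ be a finite rooted tree with positive edge lengths. We view each edge as an interval, and taxis may stop in its interior. The depth of $T$ is the largest number of edges on a path from the root. A configuration is a multiset of $k$ points, and $M(X,Y)$ is the minimum matching distance between configurations $X$ and $Y$.

Request $t$ is a pair $(r_t,s_t)$ of vertices. The algorithm moves its taxis to a configuration containing $r_t$ and pays the total distance $\mathrm{ALG}_t$. One taxi is then relocated from $r_t$ to $s_t$ for free, giving the configuration $X_t$. The online and offline taxis start in the same configuration $X_0$ of vertices, and $s_0$ denotes one of its points. The *history* consists of the requests and the algorithm's random choices so far.

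For a point $z$ inside an edge, let $T_z$ be the component of $T\setminus\{z\}$ that does not contain the root. The *signed cut difference* of $X$ and $Y$ at $z$ is

$$D(z)=|X\cap T_z|-|Y\cap T_z|.$$

We have $M(X,Y)=\int_T|D(z)|\,dz$; see [EM12, Lal26].

### 2.2 DoubleCoverage

A taxi is *obstructed* if another online taxi lies on its path to the pickup. Among several taxis at one point, all but one count as obstructed. DoubleCoverage moves the unobstructed taxis towards the pickup at unit speed until one arrives.

### 2.3 Cut Potentials

**Definition 1 (Cut potential).** A *cut potential* assigns to an offline configuration $Y$, after request $t$, the value

$$\Phi_t(Y)=F(X_t,Y)+\Psi_t,\qquad F(X,Y)=\int_T\varphi_z(D(z))\,dz .$$

Here $\Psi_t\ge0$ is an arbitrary function of the history. The functions $\varphi_z$ are measurable in $z$, do not depend on the history, and satisfy

$$\cdots\ge\varphi_z(-2)\ge\varphi_z(-1)\ge\varphi_z(0)=0\le\varphi_z(1)\le\varphi_z(2)\le\cdots .$$

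The integrand need not be convex or constant along an edge. The potential may be tailored to the tree and the algorithm.

**Definition 2 (Certificate).** Suppose that $|\varphi_z(n+1)-\varphi_z(n)|\le\mu$ for all $z$ and $n$. The potential *certifies $\mu$ phasewise* if, for every history, every next request $(r_t,s_t)$, and every $Y\ni r_t$,

$$\mathbb E\bigl[\mathrm{ALG}_t+\Phi_t(Y-r_t+s_t)\bigr]\le\Phi_{t-1}(Y). \tag{1}$$

It *certifies $\mu$ jointly* if, for every history, every next request, every $Y\ni s_{t-1}$, and every $Y'\ni r_t$,

$$\mathbb E\bigl[\mathrm{ALG}_t+\Phi_t(Y'-r_t+s_t)\bigr]\le\Phi_{t-1}(Y)+\mu M(Y,Y'). \tag{2}$$

The expectations are over the algorithm's response to request $t$.

By the slope bound, offline movement changes $F$ by at most $\mu$ per unit distance. A phasewise certificate is therefore also a joint one. Summing (2) over the requests is the usual proof of $\mu$-competitiveness.

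Let $\mu_{\rm ph}(k,d)$ be the infimum of the $\mu$ such that, on every tree of depth at most $d$ and from every start, some algorithm has a cut potential that certifies $\mu$ phasewise. Define $\mu_{\rm jt}(k,d)$ in the same way for joint certificates.

The proof in [Lal26, Section 6] never uses the optimality of the offline solution. It establishes (1) for DoubleCoverage with $\Psi_t=0$ and slopes at most $M_d$. Hence $\mu_{\rm ph}(k,d)\le M_d$.

## 3 Shadows and the Star Inequality

Throughout this section, fix an algorithm and a cut potential that certifies $\mu$ jointly.

### 3.1 Shadows

The term $\Psi_t$ does not depend on the offline solution. If we exchange one offline solution for another in the middle of a sequence, the potential therefore registers only the change in $F$.

A *shadow* is an offline configuration that serves each request in the usual way, choosing its movement before the algorithm responds. After request $t$, it may be *switched* from its configuration $Y$ to any configuration $Z\ni s_t$. The *gain* of this switch is $F(X_t,Y)-F(X_t,Z)$. The *value* of the shadow is

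$$\mathrm{ALG}+(\text{sum of its gains})-\mu\cdot(\text{its movement cost}).$$

Requests and switches may depend on the history.

**Lemma 3.** *On every adaptively chosen sequence of bounded length, the expected value of a shadow is at most $\Phi_0(X_0)$. If the certificate is phasewise and the shadow never pays for movement, the condition $Z\ni s_t$ may be dropped.*

*Proof.* Let $Y_t$ be the shadow after the switch at time $t$, let $g_t$ be the gain, and let $c_t$ be its movement cost. Just before the switch, the potential equals $\Phi_t(Y_t)+g_t$. Conditioned on the history, (2) gives

$$\mathbb E\bigl[\mathrm{ALG}_t+g_t+\Phi_t(Y_t)\bigr]\le\Phi_{t-1}(Y_{t-1})+\mu c_t .$$

In the second case, (1) gives the same inequality with $c_t=0$. Sum over $t$ and use $\Phi_t\ge0$. ∎

Since $F$ is bounded, one preliminary request and switch let us start from any last destination and any permitted shadow, at the expense of an additive constant. To reach a contradiction, it thus suffices to find a repeatable round of boundedly many requests that increases the value by a fixed positive amount.

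### 3.2 Edge Weights

Let $uv$ be an edge of length $\ell$. For $z$ inside it, write $\psi_z(n)$ for the integrand when $u$'s side of $z$ has $n$ more online taxis than offline taxis. Thus $\psi_z(n)$ is $\varphi_z(n)$ or $\varphi_z(-n)$, according to the position of the root. Define

$$w(u,v)=\frac1\ell\int_{uv}\psi_z(1)\,dz,\qquad\text{so that}\qquad w(v,u)=\frac1\ell\int_{uv}\psi_z(-1)\,dz .$$

**Lemma 4.** *For all adjacent vertices $u,v$, we have $1\le w(u,v)\le\mu$.*

*Proof.* The upper bound follows from the slope bound. For the lower bound, start with last destination $u$ and a shadow that has one taxi at $v$ and $k-1$ taxis at $u$. Repeat the request $(v,u)$ a total of $N$ times. The shadow serves it for free, after which we switch one of its taxis back to $v$.

If $x\le k$ online taxis lie on $u$'s side of $z$, the switch gains $\psi_z(x-k)-\psi_z(x-k+1)$ at $z$. This equals $-\psi_z(1)$ for $x=k$ and is nonnegative otherwise. Each gain is therefore at least $-w(u,v)\ell$.

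Each ride increases the total distance of the online taxis from $v$ by $\ell$. This total is bounded, so $\mathrm{ALG}\ge N\ell-O(1)$. The value is at least $N(1-w(u,v))\ell-O(1)$, and Lemma 3 gives $w(u,v)\ge1$. ∎

### 3.3 Proof of the Star Inequality

Let $u_0,\dots,u_{k-1}$ be distinct neighbours of a vertex $v$, which may have further neighbours. Let $\ell_j$ be the length of $vu_j$, and put

$$p_j=w(u_j,v),\qquad q_j=w(v,u_j),\qquad \theta_j=\frac{1+q_j}{p_j+q_j}.$$

**Lemma 5 (Star inequality).** *The following statements hold.*

*(a) $\sum_{j=1}^{k-1}\theta_j\le1$.*

*(b) If $\ell_0\le\ell_j/(36\mu^4)$ for all $j\ge1$, then $\dfrac{1+q_0}{\mu+q_0}+\sum_{j=1}^{k-1}\theta_j\le1+\dfrac1{2\mu}$.*

*(c) If the certificate is phasewise, then $\sum_{j=0}^{k-1}\theta_j\le1$.*

The proof averages over offline solutions that each omit one point, as in the $k$-server lower bound of [MMS90]. Switching allows us to restore these solutions after every ride.

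*Proof.* We first prove (a) and (b). Suppose that one of them fails, and let $\Sigma>1$ be its left side. Put $\xi=1-1/\Sigma$ and $\pi_j=\theta_j/\Sigma$ for $j\ge1$. Put $\pi_0=0$ in (a), and $\pi_0=(1+q_0)/((\mu+q_0)\Sigma)$ in (b). Then $\sum_j\pi_j=1$. Since $q_j\ge1$,

$$(1-\pi_j)q_j-\pi_jp_j\ge2\xi-1\quad(j\ge1),\qquad (1-\pi_0)q_0-\pi_0\mu\ge2\xi-1 . \tag{3}$$

Let $\ell=\min_{j\ge1}\ell_j$ and $\eta=\xi\ell/(2\mu)$.

*The round.* Write $K=\{u_0,\dots,u_{k-1}\}$ and $H_i=K-u_i+v$. We maintain $k$ shadows and give shadow $i$ weight $\pi_i$. Each round begins with last destination $u_0$, with shadow $0$ at $K$, and with shadow $i$ at $H_i$ for $i\ge1$.

1. Request $(v,v)$. Shadow $0$ moves from $u_0$ to $v$, so every shadow $i$ is now at $H_i$. The algorithm has a taxi at $v$. Hence, for some $j$, the component of $T\setminus\{v\}$ containing $u_j$ has no online taxi. Switch every shadow $i\ne j$ by moving its taxi from $u_j$ to $v$.

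2. Request $(v,u_j)$. Shadow $j$ is now at $K$, and every other shadow $i$ is back at $H_i$. If $j=0$, the round ends and is *successful*.

3. Request $(u_0,u_0)$. Shadow $0$ moves from $v$ to $u_0$, returning to $K$. If the algorithm paid at most $\eta$ in steps 2 and 3 together, switch shadow $j$ to $H_j$. The round then ends and is *successful*.

4. Otherwise the round *fails*. Request $(u_j,v)$ and then $(u_0,u_0)$. Shadow $j$ is now at $H_j$. Switch every other shadow by moving one taxi from $v$ to $u_j$.

Every switch retains the last destination, and every round restores the initial situation. Only shadow $0$ pays for movement. It pays $\ell_0$ if $j=0$, and $2\ell_0$ otherwise.

*The gains.* For $z$ inside $vu_j$, let $x(z)$ count the online taxis on $u_j$'s side, and orient $\psi_z$ accordingly. In step 1, we have $x(z)=0$ throughout the edge. Each switch there gains exactly $q_j\ell_j$.

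The switch in step 3 gains $\int(\psi_z(x(z)-1)-\psi_z(x(z)))\,dz$. The ride in step 2 adds one to $x(z)$, and the algorithm has moved at most $\eta$. Thus $x(z)=1$ outside a set of length at most $\eta$. By the slope bound, the gain is at least $-p_j\ell_j-\mu\eta$.

A switch in step 4 gains $\int(\psi_z(x(z))-\psi_z(x(z)-1))\,dz$. The integrand is $-\psi_z(-1)$ where $x(z)=0$ and is nonnegative elsewhere. This gain is at least $-q_j\ell_j$, so the two switches of a shadow in a failed round have nonnegative total gain.

By (3), the weighted average of the gains minus $\mu$ times the movement costs is at least

$$\begin{cases}(2\xi-1)\ell_0,&\text{if } j=0,\\ (2\xi-1)\ell_j-\mu\eta-2\mu\pi_0\ell_0,&\text{in a successful round with } j\ge1,\\ -2\mu\pi_0\ell_0,&\text{in a failed round.}\end{cases}$$

*The online cost.* Consider the total distance of the online taxis from $v$. The rides of a successful round increase it by $\ell_j$, and those of a failed round cancel. Hence $\mathrm{ALG}\ge\sum_{\rm successful}\ell_j-O(1)$. Also, $\mathrm{ALG}$ is at least $\eta$ times the number of failed rounds.

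Combine these two bounds with weights $1-\xi$ and $\xi$. Up to one additive constant, a round with $j=0$ then adds at least $\xi\ell_0$ to the average value of the shadows. Every other round adds at least

$$\min\{\xi\ell-\mu\eta,\ \xi\eta\}-2\mu\pi_0\ell_0=\frac{\xi^2\ell}{2\mu}-2\mu\pi_0\ell_0 .$$

In (a), this is positive because $\pi_0=0$. In (b), we have $\xi>1/(2\mu+1)\ge1/(3\mu)$, so it is positive by the assumption on $\ell_0$. Both cases contradict Lemma 3.

*The phasewise case.* For (c), take $\Sigma=\sum_{j\ge0}\theta_j$, put $\pi_j=\theta_j/\Sigma$ for all $j$, and let $\ell=\min_{j\ge0}\ell_j$. Start every shadow $i$, including shadow $0$, at $H_i$. Omit the requests $(u_0,u_0)$, and treat $j=0$ like the other indices. No shadow pays for movement, so Lemma 3 permits all the switches. The same calculation applies without the terms $2\mu\pi_0\ell_0$, and every round adds at least $\xi^2\ell/(2\mu)$. ∎

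**Corollary 6.** *Let $k\ge3$. On a star with $k$ leaves, with requests allowed at all vertices, no algorithm has a potential $cM(X_t,Y)+\Psi_t$ that certifies a finite ratio.*

*Proof.* All weights equal $c$, and $c\ge1$ by Lemma 4. Thus $\theta_j=(1+c)/(2c)>1/2$, contradicting Lemma 5(a). ∎

## 4 Phasewise Certificates

### 4.1 Counting Edges

For an edge $e$ with upper endpoint $a$ and lower endpoint $v$, write

$$U_e=w(v,a),\quad L_e=w(a,v),\quad S_e=U_e+L_e,\quad \theta_e=\frac{L_e+1}{S_e},\quad \lambda_e=\frac{L_e-1}{S_e}.$$

By Lemma 4, $0\le\lambda_e<\theta_e\le1$. In the star inequality, $e$ contributes $\theta_e$ at its upper endpoint and $1-\lambda_e$ at its lower endpoint.

For $b\ge2$, let $T_{b,d}$ be the tree with unit edges in which all leaves have depth $d$ and all other vertices have degree $b$. It has

$$E_{b,d}=b\sum_{i=0}^{d-1}(b-1)^i$$

edges. In particular, $M_d=2E_{k,d}-1$.

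**Lemma 7.** *Suppose that $T$ contains $T_{b,d}$, with the same root. Suppose also that at every internal vertex of $T_{b,d}$, the contributions of its $b$ edges sum to at most one. Then $\mu\ge2E_{b,d}-2d+1$.*

*Proof.* All sums are over edges of $T_{b,d}$. The edges at the root satisfy $\sum\theta_e\le1$. The child edges $c$ of an edge $e$ satisfy $\sum_c\theta_c\le\lambda_e$. Adding these inequalities gives

$$\sum_e(\theta_e-\lambda_e)\le1 .$$

Since $\lambda_e\le\theta_e$, they also show that the values $\theta_e$ sum to at most one at each depth. Hence $\sum_e\theta_e\le d$. Finally, $U_e\le\mu$ implies

$$(\mu-1)(\theta_e-\lambda_e)=\frac{2(\mu-1)}{S_e}\ge\frac{2(U_e-1)}{S_e}=2(1-\theta_e).$$

Summing over $e$ yields $\mu-1\ge2(E_{b,d}-d)$. ∎

### 4.2 Finalizing the Analysis

**Theorem 8.** *For all $k\ge2$ and $d\ge1$,*

$$M_d-2(d-1)\le\mu_{\rm ph}(k,d)\le M_d .$$

*Proof.* The upper bound is that of [Lal26]. For the lower bound, take $T=T_{k,d}$. Lemma 5(c) supplies the hypothesis of Lemma 7 with $b=k$, so $\mu\ge2E_{k,d}-2d+1=M_d-2(d-1)$. ∎

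## 5 Joint Certificates

Lemma 5(a) constrains only $k-1$ edges at a vertex. For $k\ge4$, this still forces exponential growth. For $k=3$, we need the additional term in Lemma 5(b).

### 5.1 Three Taxis

**Lemma 9.** $\mu_{\rm jt}(3,d)\ge d^2/25$.

*Proof.* By Lemma 4, we may assume $d\ge5$. Put $\mu=d^2/25$ and $\varepsilon=1/(36\mu^4)$. Take a complete binary tree of depth $d$ whose root edges have length one. Below an edge of length $\ell$, the two child edges have lengths $\ell$ and $\varepsilon\ell$. Suppose that a cut potential certifies $\mu$ jointly on this tree. This includes any certificate of a smaller ratio.

Say that an edge at depth $i$ has *height* $d-i+1$. Let $a_h$ be the minimum of $\lambda_e$ over edges of height $h$. Consider an edge $e$ of height $h+1$, with long child $c$ and short child $c'$. Apply Lemma 5(a) at their common vertex, with $c$ in the role of $vu_0$. This gives

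$$\lambda_e\ge\theta_{c'}\ge a_h+\frac2{S_{c'}} . \tag{4}$$

Next apply Lemma 5(b), with $c'$ in the role of $vu_0$. Since $1+L_{c'}=\theta_{c'}S_{c'}\ge a_hS_{c'}$ and $L_{c'}\le\mu$, we obtain

$$\lambda_e+\frac1{2\mu}\ge a_h+\frac{a_hS_{c'}}{2\mu}. \tag{5}$$

Subtract $a_h$ from both sides of (4) and (5), and multiply. It follows that $(\lambda_e-a_h+1/(2\mu))^2\ge a_h/\mu$. Thus $b_h=\mu a_h$ satisfies

$$b_{h+1}\ge b_h+\sqrt{b_h}-\tfrac12 .$$

Inequality (4) and $S_{c'}\le2\mu$ also give $b_2\ge1$. For $b_h\ge1$, the right side above is at least $(\sqrt{b_h}+1/5)^2$. Therefore $b_d\ge(d+3)^2/25>\mu$, which contradicts $a_d<1$. ∎

### 5.2 A Biased Algorithm

Call the taxi that served the previous request *active*. As in [CK19, CP26], we slow it down because an offline taxi starts at the same point. The other speeds depend on the height of the edge, defined as in Lemma 9.

Let $N_h$ and $\tau_h$, for $1\le h\le d$, be nondecreasing sequences with

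$$2\le N_h\le\frac{\tau_h}2,\qquad \tau_{h+1}\Bigl(1-\frac2{N_{h+1}}\Bigr)\ge(k-2)\tau_h+N_h\quad(h<d). \tag{6}$$

Define

$$\sigma=\frac1{2(k-1)\tau_d},\quad \theta_h=\sigma\tau_h,\quad S_h=\frac{N_h}{\theta_h},\quad L_h=N_h-1,\quad U_h=S_h-L_h,\quad \lambda_h=\frac{L_h-1}{S_h}.$$

Then $L_h,U_h\ge1$ and $S_h\le1/(2\sigma)$. Multiplying the recurrence in (6) by $\sigma$ gives

$$\lambda_{h+1}\ge(k-2)\theta_h+\sigma N_h . \tag{7}$$

The algorithm moves all unobstructed taxis towards the pickup until one arrives. The active taxi is *slow* while it is unobstructed and no other online taxi is at its position or behind it, as seen from the pickup. A slow taxi has speed $\sigma$. Every other mover is *ordinary* and has speed $1/S_h$ on an edge of height $h$.

We use $\Psi_t=0$. On edges of height $h$, we put $\varphi_z(n)=U_hn$ for $n\ge0$ and $\varphi_z(n)=L_h|n|$ for $n<0$. All slopes are at most $1/(2\sigma)$.

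**Lemma 10.** *On every tree of depth at most $d$, this potential certifies the ratio $3(k-1)\tau_d$ jointly.*

*Proof.* Let $r$ be the pickup and $s'$ the previous destination. First hold an offline configuration $Y^\circ\ni r$ fixed during the online movement.

We use the elementary steps and the sign argument of [Lal26]. Divide the movement whenever a mover reaches a vertex or an offline taxi. There are finitely many such events, since each taxi follows a simple path. Between events, the movers and their speeds are fixed.

*The movers.* For mover $i$, let $A_i$ be the side of a cut just ahead of it that does not contain $r$. These regions are disjoint. Together they contain all online taxis and miss the offline taxi at $r$. Hence some mover has a *surplus*, meaning that $A_i$ contains more online than offline taxis.

The active taxi lies on the path from $s'$ to $r$, so its region contains $s'$. Either it is slow, or its region contains at least two online taxis. In both cases, there are at most $k-1$ ordinary movers. If a mover travels downward on an edge, all other movers travel upward on edges of smaller height, since otherwise one would obstruct another.

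*The rates.* We bound the rate at which movement cost plus $F$ increases. An ordinary mover at height $h$ contributes as follows.

| Direction | Without a surplus | With a surplus |
|---|---|---|
| upward | $(1+L_h)/S_h=\theta_h$ | $(1-U_h)/S_h=\theta_h-1$ |
| downward | $(1+U_h)/S_h=1-\lambda_h$ | $(1-L_h)/S_h=-\lambda_h$ |

A slow taxi contributes at most $\sigma S_h\le1/2$. If it moves upward, it contributes at most $\sigma N_h$.

We claim that these contributions sum to at most one when surpluses are ignored. If no ordinary mover travels downward, the sum is at most $(k-1)\theta_d+1/2=1$. If an ordinary mover travels downward at height one, it is the only mover. If it does so at height $h+1$, then (7) bounds the sum by

$$1-\lambda_{h+1}+(k-2)\theta_h+\sigma N_h\le1 .$$

The total rate is therefore always at most one. It is at most zero whenever an ordinary mover has a surplus.

*Offline movement.* Take $Y\ni s'$ and $Y'\ni r$ as in (2). Let $y$ be matched to $r$ in a minimum matching between them, and put $Y^\circ=Y-y+r$. We analyse the move from $Y$ to $Y^\circ$, then the online movement, and then the move from $Y^\circ$ to $Y'$. The two offline moves increase $F$ by at most $M(Y,Y')/(2\sigma)$.

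*Case $y\ne s'$.* Here $Y^\circ$ contains $s'$, so a slow taxi has no surplus. Some ordinary mover always has one, and the total rate is at most zero.

*Case $y=s'$.* The rate can be positive only while the active taxi is slow. This lasts for time at most $\operatorname{dist}(s',r)/\sigma\le M(Y,Y')/\sigma$.

The relocation leaves $F$ unchanged. Thus (2) holds with $\mu=3/(2\sigma)=3(k-1)\tau_d$. ∎

### 5.3 Finalizing the Analysis

**Theorem 11.** *For every $d\ge1$, we have $\mu_{\rm jt}(2,d)=O(1)$ and*

$$\frac{d^2}{25}\le\mu_{\rm jt}(3,d)\le12(d+1)^2 .$$

*For $k\ge4$,*

$$2(k-1)(k-2)^{d-1}-1\le\mu_{\rm jt}(k,d)\le156\,(k-1)(k-2)^{d-1}.$$

*The upper bounds are attained by deterministic algorithms.*

*Proof.* *Lower bounds.* The case $k=3$ is Lemma 9. For $k\ge4$, attach one extra leaf to every internal vertex of $T_{k-1,d}$. The depth remains $d$. With this leaf as $u_0$, Lemma 5(a) supplies the hypothesis of Lemma 7 for $b=k-1$. The bound follows from $E_{k-1,d}\ge(k-1)(k-2)^{d-1}+d-1$.

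*Upper bounds.* By Lemma 10, it suffices to solve (6). For $k=2$, take $N_h=4$ and $\tau_h=8$. This gives $24$, although [CK19] obtain the optimal ratio $9$. For $k=3$, take $N_h=2(h+1)$ and $\tau_h=2(h+1)^2$, which satisfy the recurrence with equality.

For $k\ge4$, take

$$N_h=2(h+1)^2,\qquad \tau_h=(k-2)^{h-1}\,\frac{h+1}{h+2}\,y_h,$$

where $y_1=24$ and $y_{h+1}=y_h+2(h+1)(h+2)/2^h$. Then $24\le y_h\le52$. The inequality $N_h\le\tau_h/2$ follows from $(h+1)(h+2)\le6\cdot2^{h-1}$. Moreover,

$$\tau_{h+1}\Bigl(1-\frac2{N_{h+1}}\Bigr)-(k-2)\tau_h=(k-2)^h\,\frac{h+1}{h+2}\,(y_{h+1}-y_h)\ge N_h .$$

Thus (6) holds with $\tau_d\le52(k-2)^{d-1}$. ∎

## 6 Potentials of Higher Order for DoubleCoverage

In this section, all edges have unit length. DoubleCoverage then ends every request with its taxis at vertices, and we consider only vertex configurations.

A *potential of order $m$* is a nonnegative function $\Phi_t(Y)=F(X_t,Y)+\Psi_t$. Here $\Psi_t$ depends only on the history, and $F$ is a fixed sum of terms, each an arbitrary function of the cut differences on at most $m$ edges. We say that it certifies $\mu$ if (2) holds. No monotonicity or slope bound is assumed. Every cut potential has order one, and the proof of Lemma 3 applies to every order.

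### 6.1 Removing the History

**Lemma 12.** *Suppose that such a potential certifies $\mu$ for DoubleCoverage. Let $X$ and $Y$ have a common point, and let $r\in Y'$. If DoubleCoverage serves the pickup $r$ by moving from $X$ to $X'$ at cost $C$, then*

$$C+F(X',Y')\le F(X,Y)+\mu M(Y,Y').$$

*Proof.* Using $k$ rides whose pickups are occupied, we can bring DoubleCoverage from any vertex configuration to $X$. We can also arrange that the last destination is a common point of $X$ and $Y$. Neither DoubleCoverage nor a shadow that coincides with it pays for these rides.

Now switch the shadow to $Y$, request $(r,r)$, let the shadow move to $Y'$, and switch it to $X'$. Since $F(X,X)=F(X',X')$, this round adds $C+F(X',Y')-F(X,Y)-\mu M(Y,Y')$ to the value. The round can be repeated, so Lemma 3 shows that this amount is nonpositive. ∎

### 6.2 Symmetrization

Let $k\ge3$ and $\kappa=k-2$, and consider the complete $(k-1)$-ary tree of depth $d$. An *antichain* is a set of edges none of which lies below another. For an antichain $B$ of at most $k-1$ edges, let $f(B)$ be the value of $F$ when $D=-1$ on $B$ and $D=0$ elsewhere.

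If $e\notin B$, the set $B+e$ is an antichain, and $|B|\le\kappa$, define

$$g_e(B)=f(B+e)-f(B).$$

The function $f$ is a multilinear polynomial of degree at most $m$ in the indicators of the edges. Hence $g_e$ has degree at most $m-1$. Let $\gamma_i$ be the minimum of $g_e(\emptyset)$ over edges of depth $i$.

The next proof places coincident online and offline taxis below the request, in the spirit of the lower bounds of [BCN23]. It then uses the symmetrization method of Minsky and Papert [MP69].

**Lemma 13.** *We have $1\le\gamma_i\le\mu$ for every $i$. If $h\ge1$ and $i+h\le d$, there is a polynomial $Q$ of degree at most $m-1$ that is nonnegative on $\{0,\dots,\kappa\}$ and satisfies*

$$Q(0)\ge\gamma_{i+h},\qquad \gamma_i\ge\sum_{N=0}^{\kappa}\binom{N+h-1}{h-1}Q(N).$$

*Proof.* Let $e$ have upper endpoint $u$ and lower endpoint $v$. Apply Lemma 12 with all taxis of $X=Y$ at $u$, with $r=u$, and with $Y'=Y-u+v$. This gives $g_e(\emptyset)\le\mu$.

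*One step.* Let $B$ be as in the definition of $g_e(B)$. Let $C$ be a set of child edges of $e$ with $|B|+|C|\le k-1$. For each edge of $B+e$, place an online taxi at its upper endpoint and an offline taxi at its lower endpoint. Place one taxi of each kind at the lower endpoint of each edge of $C$, and all remaining taxis at $u$. The configurations have a common point because $|B|+1<k$.

On a request at $v$, one taxi moves down $e$ and one moves up each edge of $C$. All other taxis are obstructed. Lemma 12, with $Y'=Y$, gives

$$f(B+e)\ge1+|C|+f(B\cup C).$$

Taking $C=\emptyset$ shows that $g_e(B)\ge1$. If $c_0,\dots,c_\kappa$ is any ordering of the child edges of $e$, taking the first $\kappa-|B|+1$ of them gives

$$g_e(B)\ge\sum_{x=0}^{\kappa-|B|}g_{c_x}\bigl(B\cup\{c_0,\dots,c_{x-1}\}\bigr). \tag{8}$$

*Several steps.* Fix an edge $e_0$ attaining $\gamma_i$. Let $x=(x_1,\dots,x_h)$ be a vector of nonnegative integers with sum $|x|\le\kappa$. For $j=1,\dots,h$, choose a uniformly random child edge $e_j$ of $e_{j-1}$, and a uniformly random set of $x_j$ of the $\kappa$ siblings of $e_j$. Let $B$ be the union of these sets, and put $G(x)=\mathbb E[g_{e_h}(B)]$. Applying (8) repeatedly with random orderings yields

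$$\gamma_i\ge\sum_{|x|\le\kappa}G(x),\qquad G(x)\ge1,\qquad G(0)\ge\gamma_{i+h}.$$

Condition on $e_1,\dots,e_h$, whose distribution does not depend on $x$. A monomial consisting of $a_j$ specified siblings of each $e_j$ has expectation $\prod_j\binom{x_j}{a_j}/\binom{\kappa}{a_j}$. Every other monomial vanishes. Thus $G$ is a linear combination of products $\prod_j\binom{x_j}{a_j}$ with $|a|\le m-1$.

For each such product, comparing coefficients in $z^{|a|}/(1-z)^{|a|+h}$ gives

$$\sum_{|x|=N}\prod_j\binom{x_j}{a_j}=\binom{N+h-1}{|a|+h-1}=\binom{N+h-1}{h-1}\,\frac{\binom N{|a|}}{\binom{|a|+h-1}{h-1}} .$$

There are $\binom{N+h-1}{h-1}$ vectors with $|x|=N$. The average of $G$ over them is therefore a polynomial $Q(N)$ of degree at most $m-1$, and it has all the stated properties. ∎

### 6.3 Finalizing the Analysis

**Theorem 14.** *Suppose that a potential of order $m$ certifies $\mu$ for DoubleCoverage on the tree specified below.*

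*(a) If $m=1$ and the tree is $T_{k,d}$, then $\mu\ge M_d$.*

*(b) If $1\le m\le k-2$ and the tree is the complete $(k-1)$-ary tree of depth $d$, then*

$$\mu\ge2^{\lfloor(d-1)/2^{m+1}\rfloor}.$$

*(c) If moreover $b=\lfloor(k-2)/(2m)\rfloor\ge1$, then on the same tree*

$$\mu\ge(b/8)^{\,m\lfloor(d-1)/m\rfloor}.$$

*Proof.* *Part (a).* Shift constants into $\Psi_t$ so that every term of $F$ vanishes at cut difference zero. For adjacent $u,v$, let $w(u,v)$ be the value of $F$ when the configurations differ only by an online taxi at $u$ and an offline taxi at $v$. The first argument in Lemma 13 gives $w(u,v)\le\mu$.

Apply Lemma 12 with $r=v$ and $Y=Y'=X-u+v$. If $v$ is a leaf, place all taxis of $X$ at $u$, which gives $w(u,v)\ge1$. Otherwise let $X$ consist of the $k$ neighbours of $v$. All $k$ taxis move to $v$, so

$$w(u,v)\ge k+\sum_{u'\sim v,\ u'\ne u}w(v,u').$$

By induction, $w(u,v)\ge2n-1$, where $n$ counts the edge $uv$ and all edges on $v$'s side of it. When $u$ is a leaf, $n=E_{k,d}$. Hence $\mu\ge M_d$.

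*Part (b).* Apply Lemma 13 with $h=2^{m+1}$. The $m$-th finite difference of $Q$ vanishes and $m\le\kappa$, so

$$Q(0)\le\sum_{N=1}^m\binom mNQ(N)\le2^m\sum_{N=1}^mQ(N).$$

Since $\binom{N+h-1}{h-1}\ge h$ for $N\ge1$, we obtain $\gamma_i\ge2\gamma_{i+h}$. Iterating from $i=1$ proves the claim.

*Part (c).* Apply Lemma 13 with $h=m$. For $0\le\rho<b$, interpolate $Q$ at the $m$ points $jb-\rho$, where $m<j\le2m$. These points lie in $\{1,\dots,\kappa\}$. The absolute value of the Lagrange coefficient of $Q(jb-\rho)$ in $Q(0)$ is at most

$$\prod_{\substack{m<l\le2m\\ l\ne j}}\frac l{|l-j|}=\frac mj\binom{2m}m\binom{m-1}{j-m-1}\le8^m .$$

Summing over $\rho$ gives

$$b\,Q(0)\le8^m\sum_{N=mb+1}^{2mb}Q(N).$$

For every $N$ in this range, $\binom{N+m-1}{m-1}\ge b^{m-1}$. Therefore $\gamma_i\ge(b/8)^m\gamma_{i+m}$, and iterating from $i=1$ completes the proof. ∎
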